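# AN $O(\sqrt n\,\log(n\chi))$-ITERATION LINEAR PROGRAMMING ALGORITHM FOR ARBITRARY REAL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

We give a deterministic interior-point algorithm, in exact arithmetic, for linear programs with $n$ variables and real data $(A,b,c)$. An iteration computes one projection matrix and performs $O(n^2)$ further operations. Let $\chi_A$, $\chi_{Ab}$ and $\chi_{Ac}$ be the circuit imbalances of $A$, of $A$ bordered by $b$, and of $A$ bordered by $c$.

• In $O(\sqrt n\log(n\chi_A))$ iterations, whatever $b$ and $c$ are, the algorithm decides the feasibility of both the primal and the dual problem and certifies both answers.

• If both are feasible, it finds an exact strictly complementary pair in $O(\sqrt n\log(n\chi))$ iterations, where $\chi=\min\{\chi_{Ab},\chi_{Ac}\}$. Thus either $b$ or $c$ can be left out of the length $L$ in the $O(\sqrt nL)$ bound of Ye, Todd and Mizuno, and that vector may be real.

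• With longer iterations and fast matrix multiplication, the two tasks take $O(n^{2.69}\log(n\chi_A))$ and $O(n^{2.69}\log(n\chi))$ arithmetic operations.

• No interior point, starting solution or estimate of the imbalances has to be supplied.

**1. Introduction.** Our subject is the pair of linear programs

$$\text{(LP)}\qquad \text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

$$\text{(LD)}\qquad \text{maximize } b^Ty\quad\text{subject to } A^Ty+s=c,\ s\ge0,$$

where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$. We count arithmetic operations and comparisons on real numbers. Throughout, $e$ is the vector of ones, and $\omega>2$ is such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations.

For integer data of total length $L$, the homogeneous and self-dual algorithm of Ye, Todd and Mizuno (1994, Theorem 6 and Corollary 7) stops within $O(\sqrt nL)$ iterations. It returns a strictly complementary pair, or a proof that at least one of the two problems is infeasible. The status of the other problem may remain unknown. More seriously, the bound grows with the lengths of both $b$ and $c$, and it says nothing if one of them is real. Related work falls into four groups.

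· Faster methods that depend on all the data. Lee and Sidford (2014) replace $\sqrt n$ by $\sqrt m$, up to logarithms. Following Cohen, Lee and Song (2021), Jiang, Kyng and Zöcklein (2026) spend only $n^{\omega+o(1)}$ expected operations per bit of accuracy. The accuracy needed for an exact answer still depends on $b$ and $c$.

· Interior-point methods that depend only on $A$. Vavasis and Ye (1996) take $O(n^{3.5}\log(n\chi_A))$ iterations. Dadush, Huiberts, Natura and Végh (2024) lower $n^{3.5}$ to $n^{2.5}\log n$ and make the bound scale-invariant. For feasibility, Ye (2006) takes $O(n^{2.5}\log(n\chi_A))$ iterations. The bound $O(\sqrt n\log(n\chi_A))$ is known for homogeneous systems, that is, for $b=0$ (Vavasis and Ye 1995).

· Variable fixing, introduced by Tardos (1986). Dadush, Natura and Végh (2020) decide feasibility by solving $O(m)$ linear programs approximately. For $m=\Theta(n)$ this means $O(n^{1.5}\log(n\chi_A))$ short-step iterations, or $n^{\omega+1+o(1)}\log(n\chi_A)$ operations with a fast solver. This is the best operation count we know for an arbitrary real $b$. Their optimization algorithm costs a further factor $n$. The oracle method of Dadush, Végh and Zambelli (2026) has, like ours, a bound that involves $A$ and $c$ but not $b$. Its number of steps is quadratic in the dimension.

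· Strongly polynomial methods. Improving a 2026 algorithm of OpenAI, Li, Tang and Fang (2026) remove all dependence on the data, with $O(n^{50})$ operations in our notation.

We show that the $\sqrt n$ iteration bound survives when one of the two vectors is arbitrary. The results, stated in Theorem 8 and Corollary 9, are as follows.

· The feasibility of (LP) and of (LD) is decided in $O(\sqrt n\log(n\chi_A))$ iterations.

· When both are feasible, a strictly complementary pair is found in $O(\sqrt n\log(n\chi))$ iterations, with $\chi=\min\{\chi_{Ab},\chi_{Ac}\}$. For dense $A$ with $m=\Theta(n)$, an iteration has the same order of cost as one of Ye, Todd and Mizuno.

· For $\omega\le1+\sqrt2$, the exponent of $n$ in the operation count is $(\omega+3)/2$ for both tasks. Dadush, Natura and Végh have $\omega+1$ for the first and $\omega+2$ for the second when $m=\Theta(n)$.

Our optimization bound retains a dependence on one of $b$ and $c$, and theirs does not. We claim no improvement for optimization when both vectors are badly conditioned.

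The saving comes from one potential function that is never reset. It has range $O(n\log(n\chi))$ and pays for every Newton step, every fixed variable and every new projection matrix. Several ingredients are borrowed. Dropping the sign constraint of a large variable is Tardos's idea, and Dadush, Végh and Zambelli also carry a potential across reductions in dimension. Our steps are related to those of de Ghellinck and Vial (1986) and to the shifted barrier of Freund (1991). Low-rank corrections of a projection go back to Karmarkar (1984). Jiang, Kyng and Zöcklein use a single projection for a whole long step, exploiting the fact that few coordinates move far.

**2. A shifted artificial linear program.** Let $W=\ker A$ and choose $d$ with $Ad=b$. Then (LP) minimizes $c^Tx$ over the nonnegative points of $d+W$, and (LD) minimizes $d^Ts$ over

$$Q=\{s\in c+W^\perp:\ s\ge0\}.$$

We call this pair the problem $(W,d,c)$. Exchanging primal and dual gives $(W^\perp,c,d)$. By a *ray* we mean a generator of an extreme ray of $W^\perp\cap R^n_+$, the recession cone of $Q$.

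A nonzero vector of a subspace $U$ is *elementary* if its support is minimal. The circuit imbalance $\chi(U)$ is the largest ratio of the absolute values of two nonzero entries of an elementary vector, with $\chi(\{0\})=1$. We use two facts from Dadush, Huiberts, Natura and Végh (2024). First, $\chi(U)=\chi(U^\perp)$. Second, for every basis $B$, the entries of $A_B^{-1}A$ are at most $\chi(\ker A)$ in absolute value. Put

$$\chi_A=\chi(W),\qquad \chi_{Ab}=\chi(\{(x,\eta):x\in\eta d+W\}),\qquad \chi_{Ac}=\chi(\{(s,\eta):s\in\eta c+W^\perp\}).$$

The last two subspaces are the kernel of $(A,-b)$ and the row space of $\begin{pmatrix}A&0\\c^T&1\end{pmatrix}$. If $A$ and $c$ are integral with length $L_{Ac}$, Cramer's rule gives $\log(n\chi_{Ac})=O(L_{Ac})$. The same holds for $(A,b)$ and for $A$ alone.

PROPOSITION 1. (i) *The nonzero entries of a vertex of $Q$ lie in $[1/\chi_{Ac},\chi_{Ac}]$. The nonzero entries of a ray with largest entry $1$ are at least $1/\chi_A$.*

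(ii) *We have $\chi_A\le\chi_{Ac}$, with equality if $c=0$. Deleting columns does not increase $\chi_A$.*

(iii) *If $u+W$ contains a nonnegative vector, it contains one whose entries are at most $\chi_A\|u\|_1$.*

PROOF. An extreme ray of the nonnegative part of a subspace is generated by an elementary vector. For a vertex $s$, this applies to $(s,1)$, and (i) follows. If $r$ is elementary in $W^\perp$, then $(r,0)$ is elementary in the subspace defining $\chi_{Ac}$. For $c=0$ that subspace is $W^\perp\times R$. An elementary kernel vector of a column submatrix stays elementary when padded with zeros. This proves (ii). For (iii), take a basic feasible solution, whose basic part is $A_B^{-1}Au$. □

Until Theorem 8 we suppose that a number $\gamma\ge\max\{2,\chi_{Ac}\}$ is given. We replace $c$ by $c/\gamma$ and scale $d$ so that $\|d\|_\infty\le1/2$. This only multiplies the solutions by positive constants. The nonzero entries of the vertices of $Q$ now lie in $[\gamma^{-2},1]$. Set

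$$M=36n^2\gamma^4 .$$

The number $M$ serves only as a threshold and does not enter the data.

Dividing the primal equation of the self-dual model of Ye, Todd and Mizuno by its artificial variable gives an equation of the form $Ax=Ae+tb$. We keep this equation, and impose signs only on an index set $J$:

$$\text{(SLP)}\qquad x\in e+td+W,\qquad t\ge1,\qquad x_J>0 .$$

We start from $x=e+d$, $t=1$ and $J=\{1,\dots,n\}$. The parameter $t$ never decreases. When $x_i$ reaches $M$, the index $i$ is *released*, that is, removed from $J$ for good.

There are two cases to consider.

*Case 1.* $c=0$, and nothing is assumed about feasibility. The *reference point* is $s^*=0$, the only vertex of $Q$.

*Case 2.* (LP) has an optimal solution. Every optimal vertex $s^*$ of $Q$ is a *reference point*.

For a reference point that vanishes outside $J$, define

$$\Phi(x,J)=\sum_{j\in J}\ln x_j+(n-|J|)\ln(4M)-(s^*)^Tx. \tag{1}$$

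The algorithm does not know $s^*$ and never evaluates $\Phi$. Let $\Phi^0$ be the initial value. The entries of $e+d$ lie in $[1/2,3/2]$, so

$$\Phi^0\ge-n\ln2-\tfrac32n,\qquad\text{and}\qquad \Phi(x,J)\le n\ln(4M)-(s^*)^Tx\quad\text{if }0<x_J\le2Me. \tag{2}$$

The next theorem shows that a release is safe. It does not require $x$ to be near a central path.

THEOREM 2. *Let $(x,t,J)$ satisfy* (SLP), *with $x_J\le2Me$ and $x_i\ge M$ for some $i\in J$.*

(i) *If a reference point $s^*$ vanishes outside $J$ and $\Phi(x,J)\ge\Phi^0$, then $s_i^*=0$.*

(ii) *If a ray $r$ vanishes outside $J$ and $r_i>0$, then $t\,d^Tr\ge e^Tr$.*

PROOF. Since $\ln(8M)\le\sqrt M=6n\gamma^2$, (2) gives

$$Ms_i^*\le(s^*)^Tx\le n\ln(8M)+\tfrac32n<36n^2\gamma^2=M\gamma^{-2}.$$

A nonzero entry of $s^*$ is at least $\gamma^{-2}$, which proves (i). For (ii), scale $r$ to have largest entry $1$. As $r\in W^\perp$,

$$t\,d^Tr=r^Tx-e^Tr\ge M/\gamma-n\ge n\ge e^Tr.\qquad\square$$

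We now connect the final set $J$ with the solutions of (LP) and (LD).

THEOREM 3. *In Case 1 or 2, suppose that every reference point, and every ray $r$ with $d^Tr\le0$, vanishes outside $J$. Suppose also that some $s\in Q$ has support $J$ and that some $q\in d+W$ has $q_J=0$. Then $s$ is optimal for* (LD), *and* (LP) *has an optimal solution whose support is the complement of $J$.*

PROOF. A ray with $d^Tr\le0$ has $d^Tr=q^Tr=0$. Hence (LD) is bounded and attains its optimum at a reference point $s^*$. Since $d^T(s-s^*)=q^T(s-s^*)=0$, the point $s$ is optimal too.

Every optimal point of $Q$ is a convex combination of optimal vertices plus a nonnegative combination of rays with $d^Tr=0$. It therefore vanishes outside $J$. A strictly complementary pair exists (Goldman and Tucker 1956), and its primal part must then be positive outside $J$. That part is zero on $J$ by complementarity with $s$. □

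**3. An interior-point algorithm for (SLP).** An iteration consists of several steps that share one projection matrix. Let $(\bar x,\bar t,\bar J)$ be the state when the iteration begins, and put $v_j=x_j/\bar x_j-1$ for $j\in\bar J$. An index $j\in J$ is *near* if $|v_j|\le1/4$, and *far* otherwise. Let $S$ consist of the far indices and the indices in $\bar J\setminus J$.

Within the iteration we replace $\ln(1+v)$ by the function $\psi$ defined by $\psi(0)=0$ and

$$\psi'(v)=\begin{cases}\dfrac{9}{8(1+v)},&-1<v<-1/4,\\[2mm] 1-2v,&|v|\le1/4,\\[1mm] \dfrac{5}{8(1+v)},&v>1/4.\end{cases}$$

The product $(1+v)(1-2v)$ decreases from $9/8$ to $5/8$ on $[-1/4,1/4]$. Thus $\psi'$ is continuous, and

$$\tfrac58\le(1+v)\psi'(v)\le\tfrac98,\qquad \psi''(v)\ge-\frac{25}{8(1+v)^2}\quad(v\ne\pm\tfrac14). \tag{3}$$

Let $D(v)=\ln(1+v)-\psi(v)$. Its derivative has the sign of $v$, and $D(1/4)>0.035$, $D(-1/4)>0.024$. Hence

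$$D(v)\ge0\ \text{ for all }v>-1,\qquad D(v)\ge\tfrac1{50}\ \text{ if }|v|\ge\tfrac14. \tag{4}$$

The steps will increase the model potential

$$\tilde\Phi=\Phi-\sum_{j\in J}D(v_j).$$

The model is quadratic in the near coordinates, which makes the steps cheap. By (4), each far coordinate gives an extra gain in $\Phi$.

For $j\in J$ let $g_j=\psi'(v_j)/\bar x_j$. Let $h_j=2/\bar x_j^2$ if $j$ is near, and $h_j=2/x_j^2$ if $j$ is far. Outside $J$ let $g_j=h_j=0$, and write $H=\operatorname{diag}(h)$. Then

$$\tfrac58\le x_jg_j\le\tfrac98,\qquad 1\le x_j^2h_j\le\tfrac{25}8\qquad(j\in J). \tag{5}$$

The two search directions $p$ and $q$ are defined by

$$p\in W,\qquad s:=g-Hp\in c+W^\perp, \tag{6}$$

$$q\in d+W,\qquad Hq\in W^\perp. \tag{7}$$

Put $\rho=\max_{j\in J}|p_j|/x_j$ and $\rho'=\max_{j\in J}|q_j|/x_j$. Both are zero if $J$ is empty.

THEOREM 4. *Suppose that $\tilde\Phi$ is formed with a point $s^*\in c+W^\perp$ that vanishes outside $J$. Then* (6) *and* (7) *are solvable, and they determine $p_J$, $q_J$ and $s$.*

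(i) *If $\rho>1/10$, replacing $x$ by $x+p/(40\rho)$ increases $\tilde\Phi$ by at least $1/800$.*

(ii) *If $\rho\le1/10$, then $s\in Q$, its support is $J$, and*

$$\tfrac5{16}\le x_js_j\le\tfrac{23}{16}\qquad(j\in J). \tag{8}$$

(iii) *If $\rho\le1/10$ and $\rho'>0$, then $s':=s-Hq/(10\rho')$ belongs to $Q$. If moreover $d^Ts'\ge d^Ts^*$, replacing $x$ by $x+q/(40\rho')$ increases $\tilde\Phi$ by at least $1/800$.*

PROOF. System (6) is the optimality condition for maximizing $(g-s^*)^Tp-\frac12p^THp$ over $W$. System (7) is the condition for minimizing $q^THq$ over $d+W$. Both objectives depend only on the coordinates in $J$, where $H$ is positive definite. This gives the first assertion.

Suppose that $|\Delta_j|\le x_j/40$ for $j\in J$. Taylor's formula, (3) and (5) give

$$\tilde\Phi(x+\Delta)-\tilde\Phi(x)\ge(g-s^*)^T\Delta-2\sum_{j\in J}(\Delta_j/x_j)^2\ge(g-s^*)^T\Delta-2\Delta^TH\Delta. \tag{9}$$

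For (i), let $\alpha=1/(40\rho)<1/4$. Since $s-s^*\in W^\perp$, we have $(g-s^*)^Tp=p^THp$, which is at least $\rho^2$ by (5). By (9) the gain is at least $\alpha(1-2\alpha)\rho^2\ge\rho/80>1/800$.

For (ii), (5) gives $x_j|h_jp_j|\le25\rho/8\le5/16$, and (8) follows. Outside $J$, $s$ is zero.

For (iii), we likewise have $x_j|h_jq_j|/(10\rho')\le5/16$, so $s'\ge0$. By (7), $s'\in Q$. Let $\alpha=1/(40\rho')$, so that $s=s'+4\alpha Hq$. Since $p^THq=0$ and $q-d\in W$,

$$(g-s^*)^Tq=(s-s^*)^Tq=(s'-s^*)^Td+4\alpha\,q^THq\ge4\alpha\,q^THq .$$

By (9) the gain is at least $2\alpha^2q^THq\ge2(\alpha\rho')^2=1/800$. □

*Predictor-Corrector Algorithm.* Fix an integer $k$ with $1\le k\le n$. An iteration records $(\bar x,\bar t,\bar J)$ and then takes steps. Each step solves (6) and (7) and continues as follows.

*Corrector step.* If $\rho>1/10$, set $x:=x+p/(40\rho)$.

*Termination.* If $\rho\le1/10$ and $\rho'=0$, stop and return $(s,J)$. If $\rho\le1/10$, $\rho'>0$, $c=0$ and $d^Ts'<0$, stop and return $s'$.

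*Predictor step.* In the remaining situations, set $x:=x+q/(40\rho')$ and $t:=t+1/(40\rho')$.

After a corrector or predictor step, release one by one all $i\in J$ with $x_i\ge M$. The iteration ends if it has now taken $k$ steps or if $|S|\ge k$.

THEOREM 5. *In Case 1 or 2, the algorithm stops within $O((n/k)\log(n\gamma))$ iterations. If it returns $s'$, then $s'$ certifies that* (LP) *is infeasible. If it returns $(s,J)$, then $s$ is optimal for* (LD) *and has support $J$, and* (LP) *has an optimal solution whose support is the complement of $J$.*

PROOF. A step changes each $x_j$, $j\in J$, by at most $x_j/40$. Hence (SLP) and $x_J\le2Me$ always hold. We show by induction that all reference points vanish outside $J$ and that, for each of them, $\tilde\Phi$ never decreases.

At the start of an iteration $\tilde\Phi$ is reset to $\Phi$, which is not a decrease by (4). A corrector step gains at least $1/800$ by Theorem 4(i). At a predictor step we have $d^Ts'\ge d^Ts^*$, by the termination test in Case 1 and by the optimality of $s^*$ in Case 2. So this step also gains at least $1/800$. When $i$ is about to be released, $\Phi\ge\tilde\Phi\ge\Phi^0$, and Theorem 2(i) gives $s_i^*=0$. The release increases $\tilde\Phi$ by

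$$\ln(4M)-\ln x_i+D(v_i)\ge\ln2 .$$

This completes the induction.

Consider a completed iteration with $k_1$ steps and $k_2$ releases, which ends with $k_3$ far indices. By (4), it increases $\Phi$ by at least

$$k_1/800+k_2\ln2+k_3/50 .$$

Either $k_1=k$ or $k_2+k_3\ge k$, so the increase is at least $k/800$. By (2), at most $800(n/k)(\ln(8M)+3/2)$ iterations are completed.

A returned $s'$ satisfies $s'\in W^\perp$, $s'\ge0$ and $d^Ts'<0$, so it is a Farkas certificate. Suppose instead that $(s,J)$ is returned. By Theorem 2(ii), no index in the support of a ray with $d^Tr\le0$ has been released. Also $q_J=0$, and Theorem 4(ii) applies to $s$. Theorem 3 finishes the proof. □

We next bound the work in one iteration. Ranks, bases and solutions of possibly singular systems of order $n$ can be computed in $O(n^\omega)$ operations (Ibarra, Moran and Hui 1982).

THEOREM 6. *An iteration can be carried out by setting up one projection matrix, in $O(n^\omega)$ operations, and then performing $O(k^{\omega+1}+nk^2)$ operations.*

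PROOF. Let $\bar X=\operatorname{diag}(\bar x_{\bar J})$, and let $P$ be the orthogonal projection of $R^{\bar J}$ onto

$$\bar W=\{\bar X^{-1}w_{\bar J}:w\in W\}.$$

A vector $u$ that vanishes outside $\bar J$ lies in $W^\perp$ exactly when $P\bar Xu_{\bar J}=0$. Find $\hat c\in c+W^\perp$ vanishing outside $\bar J$. Such a vector exists, since $s^*$ is one. The setup computes $P$ and

$$a=\tfrac12P(e-\bar X\hat c_{\bar J}),\qquad f=(I-P)\bar X^{-1}d_{\bar J}.$$

Throughout the iteration, $(I-P)v=(t-\bar t)f$.

To solve (6), put $z=v+\bar X^{-1}p_{\bar J}$ and $\zeta=\bar Xs_{\bar J}-e+2z$. The conditions $p\in W$ and $s\in c+W^\perp$ amount to

$$z=a+(t-\bar t)f+\tfrac12P\zeta. \tag{10}$$

For a near index, the equation $s_j=g_j-h_jp_j$ reads $\zeta_j=0$. For $j\in S$ it reads

$$1-2z_j+\zeta_j=\bar x_jg_j-\bar x_j^2h_j(z_j-v_j). \tag{11}$$

Substituting (10) in (11) gives a consistent system of order $|S|$ for $\zeta_S$.

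To solve (7), put $z'=\bar X^{-1}q_{\bar J}$ and $\zeta'=2z'-\bar X(Hq)_{\bar J}$. The conditions become

$$z'=f+\tfrac12P\zeta',\qquad \zeta'_j=(2-\bar x_j^2h_j)z'_j .$$

Again $\zeta'$ vanishes at the near indices, and we get a consistent system of order $|S|$.

Every step begins with $|S|<k$. The two systems therefore cost $O(k^\omega)$ operations, and forming $z$ and $z'$ costs $O(nk)$. By Theorem 4, any solutions give the correct $p_J$, $q_J$ and $s$. The rest of the step costs $O(n)$, because the coordinates of $x$ outside $J$ are never needed. There are at most $k$ steps. □

**4. Analysis of the output.** Theorem 5 delivers a dual solution and the support of a primal solution. The primal solution itself is still missing, since a released coordinate may later become negative. However, the values of $t$ at the releases reveal the magnitudes of its entries.

THEOREM 7. *Suppose that $d+W$ contains a positive vector and that $\gamma\ge\max\{2,\chi_A\}$. Then such a vector can be found in $O((n/k)\log(n\gamma))$ iterations.*

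PROOF. Run the algorithm on $(W,d,0)$. It returns $(s,J)$ with $s\in W^\perp$, $s\ge0$ and $d^Ts=0$. As $d+W$ contains a positive vector, $s=0$ and $J$ is empty. Let $t_j$ be the value of $t$ when $j$ was released, and put $\sigma_j=1/t_j\le1$. We claim that some $x^*\in d+W$ satisfies

$$\sigma\le x^*\le5nM\sigma. \tag{12}$$

Let $r$ be a ray, and let $t$ be the parameter at the first release of an index in its support. Then $\sigma_j\le1/t$ on that support, and Theorem 2(ii) gives $\sigma^Tr\le e^Tr/t\le d^Tr$. By Farkas's lemma, $d-\sigma+W$ contains a nonnegative vector. By Proposition 1(iii), it contains one with entries at most $\frac32n\gamma$. Adding $\sigma$ gives $x^*\in d+W$ with

$$\sigma\le x^*\le(1+\tfrac32n\gamma)e .$$

This proves (12) for the indices with $t_j=1$.

If $t_j>1$, consider the predictor step that set $t=t_j$. Let $s$ be the vector (6) at that step, and let $x^+$ be the new point. The index $j$ was still in $J$, so $s_j\ge5/(16M)$ by (8). Since $s\ge0$ and $s\in W^\perp$,

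$$t_js_jx_j^*\le t_js^Tx^*=t_js^Td=s^T(x^+-e)\le\tfrac{41}{40}\cdot\tfrac{23}{16}\,n<\tfrac32n .$$

Thus $t_jx_j^*\le5nM$, and (12) holds.

Let $\Sigma=\operatorname{diag}(\sigma)$ and $N=n+1$. By (12), the subspace

$$U=\{(u,u_0)\in R^N:\ \Sigma u\in u_0d+W\}$$

contains a vector $u^*$ with entries in $[1,5nM]$. Put $\epsilon=1/(20nNM)$. Run the algorithm on $(U,0,\epsilon e)$ from $x=e$, without rescaling the cost and without releases. Here $q=0$, so only corrector steps are taken, and the run stops when $\rho\le1/10$.

Theorems 4 and 6 apply with $s^*=\epsilon e$. The potential $\sum_j(\ln x_j-\epsilon x_j)$ starts above $-1$ and never exceeds $N\ln(1/\epsilon)$. As in Theorem 5, a completed iteration increases it by at least $k/800$. The run therefore stops within $O((n/k)\log(n\gamma))$ iterations.

At that point $s>0$ and $s\in\epsilon e+U^\perp$, so for every $j$,

$$s_j\le s^Tu^*=\epsilon e^Tu^*\le1/4 .$$

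By (8), $x_j\ge5/4$. Hence $(u,u_0)=x-e$ is a positive vector in $U$, and $\Sigma u/u_0$ is a positive vector in $d+W$. □

We can now state the main result, in which no estimate $\gamma$ is given.

THEOREM 8. *Let $A$, $b$, $c$ be real, let $1\le k\le n$, and let $\chi=\min\{\chi_{Ab},\chi_{Ac}\}$. The following can be done deterministically, with $O(n^\omega+k^{\omega+1}+nk^2)$ exact arithmetic operations per iteration.*

(i) *In $O((n/k)\log(n\chi_A))$ iterations one obtains, for each of* (LP) *and* (LD), *a feasible point or a certificate of infeasibility.*

(ii) *If both are feasible, one obtains a strictly complementary optimal pair in $O((n/k)\log(n\chi))$ iterations.*

PROOF. Suppose first that a valid $\gamma$ is known. To *solve* a problem in Case 1 or 2, run the algorithm of §3. If it returns $(s,J)$, apply Theorem 7 to the columns outside $J$ and set $x_J=0$. If there are no such columns, take $x=0$. By Theorem 5 and Proposition 1(ii), this gives a Farkas certificate or a strictly complementary pair.

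For (i), solve $(W,d,0)$ and $(W^\perp,c,0)$. Both are in Case 1, and any $\gamma\ge\max\{2,\chi_A\}$ is valid for both. For (ii), both $(W,d,c)$ and $(W^\perp,c,d)$ are in Case 2, and it suffices to solve one of them. The first needs $\gamma\ge\chi_{Ac}$ and the second needs $\gamma\ge\chi_{Ab}$.

To dispense with $\gamma$, we use repeated squaring, a device that Vavasis and Ye (1996) attribute to Renegar. Try $\gamma=n,n^2,n^4,\dots$, and in (ii) try both problems for each value. Abandon a trial if a linear system is inconsistent, if an iteration bound proved above is exceeded, or if the first run in Theorem 7 does not release every index. Accept an output only after checking that it is a Farkas certificate or a strictly complementary pair. The check, like the preparation of each run, costs $O(n^\omega)$ operations.

An accepted output is correct, and every valid $\gamma$ succeeds. The iteration bounds of the trials grow geometrically. The last value tried is at most $\max\{n,\chi_A^2\}$ in (i), and at most $\max\{n,\chi^2\}$ in (ii). □

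COROLLARY 9. *Write $\ell=\log(n\chi_A)$ for task* (i) *of Theorem 8, and $\ell=\log(n\chi)$ for task* (ii).

(a) *Each task takes $O(\sqrt n\,\ell)$ iterations, each consisting of the setup of one projection matrix and $O(n^2)$ further operations.*

(b) *If $\omega\le1+\sqrt2$, each task can be done in $O(n^{(\omega+3)/2}\ell)$ arithmetic operations.*

(c) *If $A$ is integral with length $L_A$, task* (i) *takes $O(\sqrt nL_A)$ iterations for all real $b$ and $c$. If $(A,c)$ is integral with length $L_{Ac}$, task* (ii) *takes $O(\sqrt nL_{Ac})$ iterations for all real $b$. The same holds with $b$ and $c$ exchanged.*

PROOF. For (a), take $k=\lceil\sqrt n\rceil$. Even with Gaussian elimination the steps cost $O(k^4+nk^2)=O(n^2)$ per iteration. For (b), take $k=\lceil n^{(\omega-1)/2}\rceil$. Then $nk^2=O(n^\omega)$, and $k^{\omega+1}=O(n^\omega)$ because $\omega^2-1\le2\omega$. Part (c) follows from (a) and the determinant bounds in §2. □

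The bound $\omega<2.372$ (see Dupont et al. 2026) makes the exponent in (b) smaller than $2.69$. The bound $9/4$ of OpenAI (2026) on the matrix multiplication exponent makes it smaller than $2.63$, compared with $\omega+1\approx3.25$.

**5. Further discussion.** The iterations in Corollary 9(a) form a whole projection matrix, whereas a conventional iteration solves one system for a few right-hand sides. The choice $k=1$ gives a conventional method. Then $S$ is empty at the start of every step, and only the two projected vectors $a$ and $f$ are needed. Theorem 8 gives $O(n\ell)$ such iterations. For feasibility with $m=\Theta(n)$, this is still a factor $\sqrt n$ below the short-step count obtained from Dadush, Natura and Végh.

As an example, let $A$ be totally unimodular and let $c$ be a nonzero integer vector. Then $\chi_A=1$ and $\chi_{Ac}\le\|c\|_1$. So $O(\sqrt n\log(n\|c\|_\infty))$ iterations solve (LP) exactly for every real $b$.

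The results have three limits. First, they count exact operations, and we have not bounded the lengths of intermediate numbers. Second, they take no advantage of sparsity or of $m\ll n$. Third, for integer data, an operation bound $n^{\omega+o(1)}L$ remains better than Corollary 9(b) unless $L$ exceeds $\ell$ by a factor of about $n^{(3-\omega)/2}$.

Finally, the cost vector affects the bound through Theorem 2(i), which needs a gap between the zero and nonzero entries of an optimal dual vertex. When $b$ and $c$ are both arbitrary, neither side has such a gap in terms of $A$ alone. We do not know whether $\chi$ can be replaced by $\chi_A$ in Theorem 8(ii).

**References**

Cohen, M. B., Lee, Y. T. and Song, Z. (2021). Solving Linear Programs in the Current Matrix Multiplication Time. *J. ACM* **68**, Article 3.

Dadush, D., Huiberts, S., Natura, B. and Végh, L. A. (2024). A Scaling-Invariant Algorithm for Linear Programming Whose Running Time Depends Only on the Constraint Matrix. *Math. Programming* **204** 135–206.

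Dadush, D., Natura, B. and Végh, L. A. (2020). Revisiting Tardos's Framework for Linear Programming: Faster Exact Solutions Using Approximate Solvers. arXiv:2009.04942.

Dadush, D., Végh, L. A. and Zambelli, G. (2026). On Finding Exact Solutions of Linear Programs in the Oracle Model. arXiv:2606.11820.

de Ghellinck, G. and Vial, J.-Ph. (1986). A Polynomial Newton Method for Linear Programming. *Algorithmica* **1** 425–453.

Dupont, E., et al. (2026). Improving the Matrix Multiplication Exponent with Modern Optimization and AlphaEvolve. arXiv:2608.16884.

Freund, R. M. (1991). Theoretical Efficiency of a Shifted-Barrier-Function Algorithm for Linear Programming. *Linear Algebra Appl.* **152** 19–41.

Goldman, A. J. and Tucker, A. W. (1956). Theory of Linear Programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 53–97.

Ibarra, O. H., Moran, S. and Hui, R. (1982). A Generalization of the Fast LUP Matrix Decomposition Algorithm and Applications. *J. Algorithms* **3** 45–56.

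Jiang, S., Kyng, R. and Zöcklein, G. (2026). Solving Linear Programs in Truly Matrix Multiplication Time. arXiv:2612.24403.

Karmarkar, N. (1984). A New Polynomial-Time Algorithm for Linear Programming. *Combinatorica* **4** 373–395.

Lee, Y. T. and Sidford, A. (2014). Path Finding Methods for Linear Programming. *Proc. 55th IEEE FOCS*, 424–433.

Li, Y., Tang, J. and Fang, C. (2026). Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations. arXiv:2612.15390.

OpenAI (2026). An Upper Bound of 9/4 for the Matrix Multiplication Exponent. Preprint, github.com/openai/math.

Tardos, É. (1986). A Strongly Polynomial Algorithm to Solve Combinatorial Linear Programs. *Oper. Res.* **34** 250–256.

Vavasis, S. A. and Ye, Y. (1995). Condition Numbers for Polyhedra with Real Number Data. *Oper. Res. Lett.* **17** 209–214.

Vavasis, S. A. and Ye, Y. (1996). A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix. *Math. Programming* **74** 79–120.

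Ye, Y. (2006). Improved Complexity Results on Solving Real-Number Linear Feasibility Problems. *Math. Programming* **106** 339–363.

Ye, Y., Todd, M. J. and Mizuno, S. (1994). An $O(\sqrt nL)$-Iteration Homogeneous and Self-Dual Linear Programming Algorithm. *Math. Oper. Res.* **19** 53–67.
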